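# Beyond √N Machines: The Exact Efficiency of Aggregating Local Dimension Reduction Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot distributed sufficient dimension reduction, each of $m$ machines reports an estimated $d$-dimensional subspace of $\mathbb R^p$, and a server takes the leading eigenspace of the averaged projectors. Existing guarantees need $m=o(\sqrt N)$, where $N$ is the total sample size. We ask whether this limit comes from the messages or from the aggregation rule. For affine equivariant local methods and designs with a reflection symmetry, including elliptical designs with unknown covariance, it comes from the rule. Spectral aggregation has bias of order $m/N$, whereas a projective aggregation of the same messages is $\sqrt N$-consistent even with bounded local sample sizes. As the local sizes grow, its efficiency relative to the centralized estimator can be made arbitrarily close to

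$$1-\frac{\eta}{d(p-d)+p+4},$$

where $\eta$ is the ratio of the harmonic to the arithmetic mean of the local sizes. This number does not depend on the link, the noise, the design or the local method. A matching lower bound for sliced inverse regression shows that it is optimal when $m\gg\sqrt N$. For single-index models we also characterize, at each fixed local sample size, when the messages identify the index. Without symmetry, the $\sqrt N$ barrier can hold for every rule.

**Keywords:** Distributed estimation, Sufficient dimension reduction, Grassmann manifold, Affine equivariance, Local asymptotic minimaxity

**Mathematics Subject Classification (2020):** 62H12, 62G20, 62R07

## 1 Introduction

Suppose that $N$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ are stored on $m$ machines, with $n_k$ of them on machine $k$, and that

$$Y\perp\!\!\!\perp X\mid B^\top X \tag{1}$$

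for a $p\times d$ matrix $B$ with orthonormal columns. Sufficient dimension reduction (SDR) seeks the subspace $\mathcal S=\operatorname{span}(B)$. The single-index model $Y=f(b^\top X)+\varepsilon$ has $d=1$.

The manuscript *Optimal Distributed Nonparametric Regression with a Single Index* (cited below as ODNR) studies an economical protocol for this problem. Each machine runs sliced inverse regression (SIR; Li, 1991), principal support vector machines (PSVM; Li et al., 2011) or distance covariance (DCOV; Sheng and Yin, 2013). It reports only the resulting subspace $L_k$. Writing $\Pi_L$ for the orthogonal projector onto $L$, the server returns

$$\widehat{\mathcal S}_{\rm sp}=\text{the leading $d$-dimensional eigenspace of }\ \sum_{k=1}^m\frac{n_k}{N}\Pi_{L_k}. \tag{2}$$

For $d=1$, ODNR obtains $\sqrt N$-asymptotic normality when $m=o(\sqrt N)$. Its own data example, however, has $m=10^4$ and $N=2.31\times10^6$, so that $m\approx6.6\sqrt N$.

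Divide-and-conquer SDR has also been studied by Liquet and Saracco (2016), Jin et al. (2019) and Xu et al. (2022). The known ways around the restriction on $m$ change the protocol. Jin et al. (2019) and Jiang and Peng (2023) add rounds of communication. For M-estimators, Zhang et al. (2013) add a local subsampling correction. SIR can be reproduced exactly from local slice means and covariance matrices, but PSVM and DCOV cannot.

The closest result that leaves the messages unchanged concerns principal components. Fan et al. (2019) show that a sign symmetry of the data makes (2) exactly unbiased. We borrow their use of symmetry. Their conclusion does not carry over, because in SDR the relevant reflection is oblique and depends on the unknown covariance $\Sigma$ of $X$.

We therefore keep the messages $L_1,\dots,L_m$ fixed and ask what the best server can do with them. The answer has four parts.

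1. Spectral aggregation has bias of exact order $m/N$ unless $\mathcal S$ is invariant under $\Sigma$ (Theorem 4.1).
2. A different rule is $\sqrt N$-consistent with no upper limit on $m$ (Theorem 4.2), and the efficiency it approaches is the best possible (Theorem 4.3). For a single index and equal local sizes, that efficiency is $(2p+2)/(2p+3)$.
3. For a single index and an elliptical design with $p\ge3$, there is a dichotomy at every fixed local size. Either the local direction is angular Gaussian and the index is unidentifiable, or one universal rule is $\sqrt N$-consistent (Theorem 4.4).
4. The usual linearity condition cannot replace symmetry (Theorem 4.5).

The mechanism is geometric. The law of $L_k$ is exactly symmetric in one affine chart of the Grassmann manifold, and this chart depends on $\Sigma$. In another chart the reported subspaces look both shifted and skewed, by amounts governed by the same matrix. The server can read the shift from the skewness. The efficiency loss is the sampling noise in that reading.

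Section 2 describes the symmetry, Section 3 the aggregation rules, and Section 4 the theory. Section 5 concludes, and the Appendix contains the proofs.

## 2 Preliminaries and Review of SDR Methods

The dimensions $1\le d<p$ are fixed, $q=p-d$, and $\Sigma$ is positive definite. Matrices carry the Frobenius norm and inner product. The letter $G$ denotes a $q\times d$ matrix of independent standard normal entries, and $\phi$ denotes its density.

### 2.1 Equivariant Methods

An SDR method is *equivariant* if, for every invertible $M$ and every $v$, replacing each $X_i$ by $M^{-\top}X_i+v$ changes its output from $L$ to $ML$. For a randomized method we require this in conditional law.

The least-squares direction is equivariant. So are SIR, PSVM and DCOV when computed from locally standardized predictors and transformed back, as in Section 3.1 of ODNR. Indeed, an affine change of the predictors transforms the standardized data orthogonally, and the three criteria respect orthogonal maps. Ties and coordinate-dependent starting values are harmless if the standardized data are first multiplied by a uniformly random orthogonal matrix.

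### 2.2 The Symmetric Chart

Let $B_\perp$ be an orthonormal basis of $\mathcal S^\perp$, and put

$$A=(B^\top\Sigma B)^{-1}B^\top\Sigma B_\perp,\qquad F=[\,B,\ B_\perp-BA\,],\qquad \binom ZW=F^\top(X-\mathbb EX).$$

Thus $Z\in\mathbb R^d$ is the centered index and $W\in\mathbb R^q$ is uncorrelated with it. We have $A=0$ exactly when $\Sigma\mathcal S=\mathcal S$. Define the coordinate $T(L)\in\mathbb R^{q\times d}$ of a subspace $L$ by

$$L=\operatorname{span}\,F\binom{I_d}{T(L)}, \tag{3}$$

with $T(L)=\infty$ if no such matrix exists. Near $\mathcal S$, $\|T(L)\|$ is comparable to $\|\Pi_L-\Pi_{\mathcal S}\|$.

**Lemma 2.1 (Reflection).** *If $(Z,W)$ and $(Z,-W)$ have the same law, then at every sample size the law of the output of an equivariant method is invariant under $F\operatorname{diag}(I_d,-I_q)F^{-1}$. This map sends $T$ to $-T$.*

*Proof.* By (1), $(Z,W,Y)$ and $(Z,-W,Y)$ have the same law. Apply equivariance with $M=F\operatorname{diag}(I_d,-I_q)F^{-1}$. ∎

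## 3 Distributed Estimation

Write

$$n=\frac Nm,\qquad \rho_k=\frac{n_k}{n},\qquad \eta=\Big(\frac1m\sum_{k=1}^m\rho_k^{-1}\Big)^{-1}\in(0,1].$$

### 3.1 Projective Aggregation

**Pilot chart.** Set aside the first $\lceil\sqrt m\rceil$ machines. Let $\tilde B$ and $\tilde B_\perp$ be orthonormal bases of their spectral aggregate and of its orthogonal complement. For $L=\operatorname{span}(U)$ put $\tilde x(L)=\tilde B_\perp^\top U(\tilde B^\top U)^{-1}$. Let $x_{\rm med}$ be the entrywise median of the pilot values $\tilde x(L_k)$, omitting any that are undefined.

Next, treat the pilot matrices $\sqrt{n_k}(\tilde x(L_k)-x_{\rm med})$ as a sample from a centered Gaussian matrix $\Xi$. Estimate the standard deviation of a linear form by its median absolute value divided by the upper standard normal quartile. Estimate covariances by polarization (Gnanadesikan and Kettenring, 1972). This gives estimates $V_1$ of $\mathbb E\,\Xi\Xi^\top$ and $V_2$ of $\mathbb E\,\Xi^\top\Xi$. Set $\tilde P=V_1^{1/2}$, $\tilde Q=(V_2/\operatorname{tr}V_2)^{1/2}$, and

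$$y(L)=\sqrt n\,\tilde P^{-1}\big(\tilde x(L)-x_{\rm med}\big)\tilde Q^{-1}. \tag{4}$$

**Changes of chart.** For a pair $\theta=(H,C)$ of $q\times d$ matrices, define

$$\Phi_\theta(y)=(y-H)\{I+C^\top(y-H)\}^{-1},\qquad z_k(\theta)=\sqrt{\rho_k}\,\Phi_\theta(y(L_k)).$$

All these maps are induced by invertible linear maps of $\mathbb R^p$. We compose them on the whole Grassmann manifold, identifying $y$ with $\operatorname{span}\binom Iy$. Compactly supported functions of a chart coordinate are extended by zero outside the chart.

**Estimating equations.** Fix $R>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put

$$s_1(z)=z,\qquad s_2(z)=zz^\top z-pz,\qquad \psi_j(z)=\chi(\|z\|/R)\,s_j(z).$$

Summing over the machines outside the pilot, let

$$\Psi(\theta)=\frac1m\sum_k\Big(\rho_k^{1/2}\psi_1(z_k(\theta)),\ \rho_k^{-1/2}\psi_2(z_k(\theta))\Big).$$

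The equation $\Psi=0$ asks for a chart in which the messages show neither shift nor skew. With $\kappa_{ij}=\mathbb E\langle\psi_i(G),s_j(G)\rangle/(qd)$ and $\omega_{ij}=\mathbb E\langle\psi_i(G),\psi_j(G)\rangle/(qd)$, define

$$D=\begin{pmatrix}\kappa_{11}&\kappa_{12}\\ \kappa_{12}&\kappa_{22}/\eta\end{pmatrix},\qquad \Omega=\begin{pmatrix}\omega_{11}&\omega_{12}\\ \omega_{12}&\omega_{22}/\eta\end{pmatrix},\qquad v_R=(D^{-1}\Omega D^{-1})_{11}.$$

The matrix $D$ acts blockwise on pairs. It is positive definite by the Cauchy–Schwarz inequality, because $\eta\le1$.

> **Algorithm 1. Projective aggregation**
>
> **Input:** subspaces $L_k$, sample sizes $n_k$, radius $R$.
>
> 1. Build the chart (4) from the pilot machines.
> 2. Starting at $\theta=0$, iterate $\theta\leftarrow\theta+D^{-1}\Psi(\theta)$ to a limit $\hat\theta=(\hat H,\hat C)$.
>
> **Output:** the subspace $\widehat{\mathcal S}_R$ with $y(\widehat{\mathcal S}_R)=\hat H$. If a step is undefined, output $\widehat{\mathcal S}_{\rm sp}$.

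### 3.2 A Rule for Very Small Local Samples

Let $d=1$ and $L_k=\operatorname{span}(u_k)$. Compute the shape estimator of Tyler (1987), the positive definite solution of

$$\frac pm\sum_{k=1}^m\frac{u_ku_k^\top}{u_k^\top\hat V^{-1}u_k}=\hat V,\qquad \det\hat V=1. \tag{5}$$

Put $w_k=\hat V^{-1/2}u_k/\|\hat V^{-1/2}u_k\|$ and

$$\hat g(x)=\frac1m\sum_k\cosh(x^\top w_k),\qquad \hat J(x)=x\nabla\hat g(x)^\top-\nabla\hat g(x)x^\top .$$

Let $\hat u$ be a leading eigenvector of $\int\hat J\hat J^\top d\sigma$, where $\sigma$ is the uniform law on the unit sphere. Output $\widehat{\mathcal S}_{\rm T}=\operatorname{span}(\hat V^{1/2}\hat u)$. Whitening with one statistic and then diagonalizing another is the idea behind invariant coordinate selection (Tyler et al., 2009).

### 3.3 Communication Cost

Both rules use the single upload of $O(mpd)$ numbers that (2) uses, and all iteration takes place at the server. Running either rule without machine $k$ gives an estimate independent of that machine's data, as the cross-fitting stage of ODNR requires.

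## 4 Theoretical Properties

### 4.1 Regularity Conditions

**Assumption 4.1 (Equivariance).** All machines use the same equivariant method.

**Assumption 4.2 (Reflection Symmetry).** $(Z,W)$ and $(Z,-W)$ have the same law.

**Assumption 4.3 (Normal Limit).** Let $T^{(r)}$ be the coordinate (3) of the method's output on $r$ observations. There are invertible matrices $P$ and $Q$ such that $\sqrt r\,T^{(r)}\xrightarrow{d}PGQ$ as $r\to\infty$.

**Assumption 4.4 (Partition).** We have $m\to\infty$ and $\bar\rho^{-1}\le\rho_k\le\bar\rho$ for a constant $\bar\rho$. The ratio $\eta$ converges, and its limit is also written $\eta$.

Assumption 4.2 holds for elliptical designs, and whenever $W$ is symmetric and independent of $Z$. For $d=1$, Assumption 4.3 is just nondegenerate asymptotic normality. For $d>1$ the product form of the covariance is automatic in elliptical designs, because the law of $\operatorname{Cov}(W)^{1/2}T^{(r)}$ is then invariant under left orthogonal multiplication. We assume no bias expansion and no rate of convergence to normality.

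Errors are measured by

$$e(\widehat{\mathcal S})=\sqrt N\,P^{-1}T(\widehat{\mathcal S})\,Q^{-1}.$$

The centralized estimator satisfies $e\xrightarrow{d}G$, so a rule with $e\xrightarrow{d}\sqrt v\,G$ has efficiency $1/v$.

For an invertible $M$, *model $M$* has predictor $M^{-\top}X$ and the same response. Its target is $M\mathcal S$, and its error is $e_M(\widehat{\mathcal S})=e(M^{-1}\widehat{\mathcal S})$. These models share a link and a noise law, and differ in the index and the covariance.

### 4.2 The Bias of Spectral Aggregation

**Theorem 4.1 (Spectral Aggregation).** *Under Assumptions 4.1–4.4, let $n\to\infty$, and suppose that $r\min(\|T^{(r)}\|^2,1)$ is uniformly integrable. Then*

$$e(\widehat{\mathcal S}_{\rm sp})=G_N+\frac m{\sqrt N}\big\{(QAP)^\top+o_p(1)\big\},\qquad G_N\xrightarrow{d}G .$$

**Remark 4.1 (Sharpness of the usual condition).** If $\Sigma\mathcal S\ne\mathcal S$, spectral aggregation is $\sqrt N$-consistent if and only if $m=O(\sqrt N)$. The rate displayed in equation (12) of ODNR therefore needs this restriction. The experiment in ODNR that varies $m$ widely has $\Sigma=I$, where the bias vanishes. Lemma A.3 verifies the hypotheses for SIR with Gaussian predictors.

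### 4.3 Convergence and Optimality of Projective Aggregation

Put $c_*=d(p-d)+p+4$.

**Theorem 4.2 (Any Number of Machines).** *Let Assumptions 4.1–4.4 hold, and fix $R$.*

*(i) **Bounded or growing local sizes.** There is a constant $n_*$, depending on the distribution, the method, $\bar\rho$ and $R$, such that $\min_kn_k\ge n_*$ implies*

$$\|\Pi_{\widehat{\mathcal S}_R}-\Pi_{\mathcal S}\|=O_p(N^{-1/2}).$$

*(ii) **Growing local sizes.** If $n\to\infty$, however slowly, then under any sequence of models $M_N\to I$,*

$$e_{M_N}(\widehat{\mathcal S}_R)\xrightarrow{d}\sqrt{v_R}\,G,\qquad\text{and}\qquad \lim_{R\to\infty}v_R=\frac1{1-\eta/c_*}.$$

**Theorem 4.3 (Efficiency Bound).** *Let $X$ be Gaussian. Let the machines run SIR with finitely many fixed slices of positive probability, and suppose that $\operatorname{Cov}\{\mathbb E(Z\mid\text{slice})\}$ is nonsingular. Under Assumption 4.4, suppose that $m/\sqrt N\to\infty$ and $\log m=O(n^{1/4})$. Then every sequence of rules $\widehat{\mathcal S}=\widehat{\mathcal S}(L_1,\dots,L_m)$, even one that knows everything except $M$, satisfies*

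$$\lim_{K\to\infty}\ \liminf_{N\to\infty}\ \sup_{\|M-I\|\le K\sqrt N/m}\ \frac{\mathbb E_M\min\{K,\|e_M(\widehat{\mathcal S})\|^2\}}{qd}\ \ge\ \frac1{1-\eta/c_*}. \tag{6}$$

*For $\widehat{\mathcal S}_R$ the left side equals $v_R$. The right side is therefore the exact infimum over all rules.*

The growth conditions cover $m\asymp N^\gamma$ for every $\gamma\in(1/2,1)$.

**Remark 4.2 (Size of the loss).** For a single index, $c_*=2p+3$. With equal local sizes the optimal efficiency is $6/7$, $8/9$ and $12/13$ for $p=2,3,5$. It is at least $6/7$ for all $p$ and $d$. As $m$ passes from $o(\sqrt N)$ to much more than $\sqrt N$, the best efficiency thus falls from $1$ to $1-\eta/c_*$, and then stays there. Unequal local sizes reduce the loss, because bias and skewness scale differently with $n_k$ than the target does.

**Remark 4.3 (What the messages omit).** The loss is the price of not knowing $\Sigma$. If the server also receives a $\sqrt N$-consistent estimate of $\Sigma$, a one-step adjustment has efficiency tending to $1$ as $R\to\infty$, for any $m$ with $n\to\infty$. See the end of Appendix A.2.

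### 4.4 Arbitrary Local Sample Sizes

A law on lines is *angular Gaussian* if it is the law of the span of a centered nondegenerate Gaussian vector. The next theorem does not use Assumption 4.3. The local method need not even be consistent.

**Theorem 4.4 (Dichotomy at a Fixed Local Size).** *Let $d=1$ and $p\ge3$, let $X$ be elliptical, and let Assumption 4.1 hold. Fix $n_1=\dots=n_m=n$. Suppose that the law $\nu$ of $L_1$ gives zero mass to the lines in any one hyperplane.*

*(a) If $\nu$ is angular Gaussian, then every line is the target of some model $M$ whose messages also have law $\nu$.*

*(b) Otherwise $\|\Pi_{\widehat{\mathcal S}_{\rm T}}-\Pi_{\mathcal S}\|=O_p(N^{-1/2})$ as $m\to\infty$.*

*Consider least squares with an intercept in a linear model with Gaussian predictors, Gaussian noise and nonzero slope. Then (a) holds for $n=p+1$, and (b) holds for every $n\ge p+2$.*

Under an angular Gaussian law the entries of $T$ are Cauchy. Assumption 4.3 therefore excludes case (a) for all large $n$.

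### 4.5 The Role of Symmetry

The standard design condition for SIR, PSVM and least squares is $\mathbb E(W\mid Z)=0$. Even independence of $W$ and $Z$ cannot replace Assumption 4.2.

**Theorem 4.5 (A Barrier for Every Rule).** *Let $p=2$ and $d=1$. Let each machine report its least-squares direction from $n=N/m$ observations, and let $m=o(N^{2/3})$. There are two linear models, the second depending on $n$, with the following properties. In both, $W$ is independent of $Z$ and the covariance has bounded condition number. Every rule makes an angular error of at least $m/(4N)$, with probability at least $1/2-o(1)$, in one of the two.*

Hence no rule is uniformly $\sqrt N$-consistent over such models when $\sqrt N\ll m\ll N^{2/3}$.

## 5 Conclusions

Under reflection symmetry, the restriction $m=o(\sqrt N)$ can be removed at the server alone. The local subspaces support $\sqrt N$-consistent estimation for any number of machines. Beyond $\sqrt N$ machines, the unknown covariance costs the fraction $\eta/\{d(p-d)+p+4\}$ of the centralized efficiency.

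**Limitations and future directions.** The lower bound is proved for SIR, so it binds every rule meant to work with all equivariant methods. Its proof applies to any method satisfying the conclusion of Lemma A.3, which we have not verified for PSVM or DCOV. The results are asymptotic with $p$ fixed, the constant $n_*$ is not explicit, and we report no simulations. Growing $p$ and a data-driven choice of $R$ remain open.

## References

R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. *The Annals of Statistics*, 6:434–451, 1978.

L. Dümbgen, M. Pauly, and T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys*, 9:32–105, 2015.

J. Fan, D. Wang, K. Wang, and Z. Zhu. Distributed estimation of principal eigenspaces. *The Annals of Statistics*, 47:3009–3031, 2019.

R. Gnanadesikan and J. R. Kettenring. Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics*, 28:81–124, 1972.

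R. Jiang and Y. Peng. A short note on fitting a single-index model with massive data. *Statistical Theory and Related Fields*, 7:49–60, 2023.

J. Jin, C. Ying, and Z. Yu. Distributed estimation of principal support vector machines for sufficient dimension reduction. arXiv:1911.12732, 2019.

B. Li, A. Artemiou, and L. Li. Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, 39:3182–3210, 2011.

K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327, 1991.

B. Liquet and J. Saracco. BIG-SIR: a sliced inverse regression approach for massive data. *Statistics and Its Interface*, 9:509–520, 2016.

ODNR. *Optimal Distributed Nonparametric Regression with a Single Index: Sufficient Dimension Reduction and Cross-Fitted Adaptive Kernel Smoothing.* Manuscript.

H. Rieder. *Robust Asymptotic Statistics.* Springer, 1994.

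W. Sheng and X. Yin. Direction estimation in single-index models via distance covariance. *Journal of Multivariate Analysis*, 122:148–161, 2013.

D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics*, 15:234–251, 1987.

D. E. Tyler, F. Critchley, L. Dümbgen, and H. Oja. Invariant co-ordinate selection. *Journal of the Royal Statistical Society, Series B*, 71:549–592, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

K. Xu, L. Zhu, and J. Fan. Distributed sufficient dimension reduction for heterogeneous massive data. *Statistica Sinica*, 32:2455–2476, 2022.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363, 2013.

## A Technical Proofs

Throughout, $\zeta_k=\sqrt{n_k}\,P^{-1}T(L_k)Q^{-1}$. Under Assumptions 4.1–4.3 these matrices are independent and symmetric, and their laws approach that of $G$ as $n_k\to\infty$.

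### A.1 Proof of Theorem 4.1

**Step 1: The mean of one projector.** By (3), a subspace $L$ near $\mathcal S$ equals $\operatorname{span}(B+B_\perp x)$ with $x=T(I-AT)^{-1}$. Hence the bounded function $w(L)=B_\perp^\top\Pi_LB$ satisfies

$$w=x(I+x^\top x)^{-1}=T+TAT+O(\|T\|^3).$$

By Lemma 2.1, only the even part of $w$ under the reflection contributes to its mean. That part equals $TAT+O(\|T\|^3)$ near $\mathcal S$ and is $O(\min(\|T\|^2,1))$ everywhere. For a $d\times q$ matrix $U$ we have $\mathbb E[GUG]=U^\top$. Uniform integrability now gives, uniformly in $k$,

$$n_k\,\mathbb Ew(L_k)\to\mathbb E[PGQ\,A\,PGQ]=P(QAP)^\top Q .$$

**Step 2: The aggregate.** Let $\hat\Pi_{ij}$ be the blocks of $\sum_k(n_k/N)\Pi_{L_k}$ in the basis $(B,B_\perp)$. The variables $n_k\|w(L_k)\|^2$ are uniformly integrable, and $\max_kn_k/N\to0$. Lindeberg's theorem and Step 1 give

$$\sqrt N\,P^{-1}\hat\Pi_{21}Q^{-1}=G_N+\frac m{\sqrt N}\{(QAP)^\top+o(1)\},\qquad G_N\xrightarrow dG.$$

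**Step 3: The eigenspace.** The aggregate matrix tends to $BB^\top$ in probability, so $\widehat{\mathcal S}_{\rm sp}=\operatorname{span}(B+B_\perp\hat x)$ with $\hat x=o_p(1)$. Invariance of this subspace means

$$\hat\Pi_{21}+\hat\Pi_{22}\hat x=\hat x(\hat\Pi_{11}+\hat\Pi_{12}\hat x).$$

Thus $\hat x$ and $T(\widehat{\mathcal S}_{\rm sp})$ both equal $\hat\Pi_{21}+o_p(\|\hat\Pi_{21}\|)$. ∎

### A.2 Proof of Theorem 4.2

**Lemma A.1 (Gaussian Identities).** *For the vector fields $v_1(z)=H$ and $v_2(z)=zC^\top z$,*

$$\langle z,v_1\rangle-\operatorname{div}v_1=\langle H,s_1(z)\rangle,\qquad \langle z,v_2\rangle-\operatorname{div}v_2=\langle C,s_2(z)\rangle. \tag{7}$$

*The cross-covariance of $\psi_i(G)$ and $s_j(G)$ is $\kappa_{ij}I$, and that of $\psi_i(G)$ and $\psi_j(G)$ is $\omega_{ij}I$. The covariance of $(s_1(G),s_2(G))$ is*

$$\begin{pmatrix}1&1\\1&c_*\end{pmatrix}\otimes I. \tag{8}$$

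*Proof.* Direct differentiation gives $\operatorname{div}v_2=(q+d)\langle C,z\rangle$. Also $\langle z,v_2\rangle=\langle C,zz^\top z\rangle$, which proves (7). Each cross-covariance commutes with signed permutations of rows and of columns, so it is a multiple of the identity. Wick's formula gives

$$\mathbb E\operatorname{tr}(G^\top G)^2=qd(p+1),\qquad \mathbb E\operatorname{tr}(G^\top G)^3=qd(p^2+qd+3p+4).$$

The off-diagonal entry in (8) is therefore $(p+1)-p=1$. The last entry is

$$(p^2+qd+3p+4)-2p(p+1)+p^2=c_*.\qquad∎$$

**Lemma A.2 (Pilot).** *For every $\delta>0$ there is an $n_\delta$ such that, if $\min_kn_k\ge n_\delta$, the following holds with probability tending to one. There are a parameter $\theta_0=(H_0,C_0)$ with $\|\theta_0\|\le\delta$ and a linear map $\mathcal O$ within $\delta$ of an isometry of $\mathbb R^{q\times d}$, depending on the data only through the pilot, such that for all $L$,*

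$$\Phi_{\theta_0}(y(L))=\mathcal O\big(\sqrt n\,P^{-1}T(L)Q^{-1}\big). \tag{9}$$

*Proof.* Let $g_{ij}$ be the blocks of $[\tilde B,\tilde B_\perp]^\top F$. Put

$$x_0=g_{21}g_{11}^{-1},\qquad g_*=g_{22}-x_0g_{12},\qquad T'=g_*Tg_{11}^{-1}.$$

From $\tilde x=(g_{21}+g_{22}T)(g_{11}+g_{12}T)^{-1}$ we obtain

$$\tilde x-x_0=T'(I+g_{12}g_*^{-1}T')^{-1}. \tag{10}$$

Whenever the inverses exist, (9) therefore holds with

$$H_0=\sqrt n\,\tilde P^{-1}(x_0-x_{\rm med})\tilde Q^{-1},\qquad C_0^\top=-n^{-1/2}\tilde Qg_{12}g_*^{-1}\tilde P,\qquad \mathcal Oz=\tilde P^{-1}g_*PzQg_{11}^{-1}\tilde Q^{-1}. \tag{11}$$

Consider any deterministic sequence of pilot samples along which $n\to\infty$ and the empirical law of the $\zeta_k$ tends to the law of $G$. The pilot aggregate then tends to $\mathcal S$. Along a subsequence, $(\tilde B,\tilde B_\perp)\to(BO_1,B_\perp O_2)$ for orthogonal $O_1,O_2$, so that $g_{11}\to O_1^\top$ and $g_*\to O_2^\top$. By (10), uniformly over bounded $\zeta_k$,

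$$\sqrt{n_k}\,(\tilde x(L_k)-x_0)=O_2^\top P\zeta_kQO_1+o(1).$$

Each entry of the limit law has the unique median $0$, and the $\rho_k$ are bounded above and below. Hence $\sqrt n(x_{\rm med}-x_0)\to0$.

The median absolute values converge as well. So $V_1$ and $V_2$ tend to the corresponding moments of $\Xi=O_2^\top PGQO_1$. For the limiting $\tilde P$ and $\tilde Q$, the matrix $\tilde P^{-1}\Xi\tilde Q^{-1}$ is standard Gaussian. Thus $\mathcal O$ tends to an isometry, and $\theta_0\to0$.

Arguing by contradiction, we find an $\epsilon>0$ such that the conclusion holds whenever $n\ge1/\epsilon$ and the pilot empirical law is within Prokhorov distance $\epsilon$ of the law of $G$. Here laws are taken on the one-point compactification. By Assumption 4.3, every $\zeta_k$ has a law within $\epsilon/2$ of that of $G$ once $\min_kn_k$ is large. The law of large numbers finishes the proof. ∎

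*Proof of Theorem 4.2.* We condition on a pilot satisfying Lemma A.2.

**Step 1: Exact unbiasedness.** By (9), $z_k(\theta_0)=\mathcal O\zeta_k$ is symmetric. The functions $\psi_j$ are odd and bounded. Hence, whatever the local sample sizes,

$$\mathbb E\Psi(\theta_0)=0,\qquad \Psi(\theta_0)=O_p(m^{-1/2}). \tag{12}$$

**Step 2: The Jacobian.** Each summand of $\Psi$ is one fixed smooth function of $\theta$, of $\rho_k$, and of the point $y(L_k)$ of the compact Grassmann manifold. Its first two derivatives in $\theta$ are therefore uniformly bounded on $\|\theta\|\le1$.

At $\theta=0$, the derivative of $z_k$ in the direction $(H,C)$ is

$$-\rho_k^{1/2}H-\rho_k^{-1/2}z_kC^\top z_k .$$

If the $z_k(0)$ were standard Gaussian, integration by parts and Lemma A.1 would give $\mathbb E\nabla\Psi(0)=-D+O(m^{-1/2})$. The error term accounts for the omitted pilot machines. By (9), the laws of the $z_k(0)$ do tend to that of $G$, uniformly in $k$, as $\delta\to0$ and $\min_kn_k\to\infty$.

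Combine this with the law of large numbers and the bound on second derivatives. For each $\epsilon>0$ there are $\tau\in(0,1)$, $\delta\le\tau/4$ and $n_*\ge n_\delta$ such that, if $\min_kn_k\ge n_*$, then with probability tending to one,

$$\sup_{\|\theta\|\le\tau}\|I+D^{-1}\nabla\Psi(\theta)\|_{\rm op}\le\epsilon. \tag{13}$$

**Step 3: The rate.** Take $\epsilon=1/2$. The closed ball of radius $\tau/2$ about $\theta_0$ contains $0$. By (12) and (13), with probability tending to one the iteration maps this ball into itself and contracts it by the factor $1/2$. It therefore converges to a zero $\hat\theta$ of $\Psi$ with

$$\|\hat\theta-\theta_0\|\le2\|D^{-1}\Psi(\theta_0)\|=O_p(m^{-1/2}).$$

Applying (9) to $\widehat{\mathcal S}_R$ gives

$$\mathcal O\,e(\widehat{\mathcal S}_R)=\sqrt m\,\Phi_{\theta_0}(\hat H)=\sqrt m(\hat H-H_0)+o_p(1). \tag{14}$$

This proves (i).

**Step 4: The limit law.** If $n\to\infty$, then $\epsilon$ and $\delta$ may be taken arbitrarily small. Thus

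$$\hat\theta-\theta_0=D^{-1}\Psi(\theta_0)+o_p(m^{-1/2}). \tag{15}$$

The summands of $\Psi(\theta_0)$ are bounded, independent and centered, and the laws of the $\mathcal O\zeta_k$ tend uniformly to that of $G$. Hence $\sqrt m\,\Psi(\theta_0)\xrightarrow d\mathcal N(0,\Omega\otimes I)$, conditionally on the pilot. Since $\mathcal O$ is asymptotically an isometry, (14) and (15) give $e(\widehat{\mathcal S}_R)\xrightarrow d\sqrt{v_R}\,G$.

Under model $M_N$, equivariance shows that the same argument applies with $F$ replaced by $M_NF\to F$. The laws of the $\zeta_k$ are unchanged.

Finally, by (8) and dominated convergence, both $D$ and $\Omega$ tend as $R\to\infty$ to

$$\mathcal I=\begin{pmatrix}1&1\\1&c_*/\eta\end{pmatrix},\qquad\text{and}\qquad (\mathcal I^{-1})_{11}=\frac1{1-\eta/c_*}. \tag{16}$$

This proves (ii). ∎

*Proof of Remark 4.3.* Given the pilot, the matrix $g_{12}g_*^{-1}$ in (11) is a smooth function of $(\mathcal S,\Sigma)$ alone. Substituting $\widehat{\mathcal S}_R$ and the covariance estimate gives $\tilde C=C_0+o_p(m^{-1/2})$. By (15),

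$$\hat H+\frac{\kappa_{12}}{\kappa_{11}}(\hat C-\tilde C)-H_0=\frac{\Psi_1(\theta_0)}{\kappa_{11}}+o_p(m^{-1/2}),$$

where $\Psi_1$ is the first block of $\Psi$. The variance factor of this adjusted estimator is $\omega_{11}/\kappa_{11}^2$, which tends to $1$. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.3 (The Law of SIR).** *Under the design and slicing conditions of Theorem 4.3, there are invertible $P,Q$ with the following property. The law of $\zeta=\sqrt r\,P^{-1}T^{(r)}Q^{-1}$ is within total variation $O(\exp(-cr^{2/7}))$ of a density $f_r^2$, where $c>0$ and $f_r\ge0$ is compactly supported and $C^1$. Moreover,*

$$(1+\|z\|^2)\big(|f_r-\sqrt\phi|+\|\nabla f_r-\nabla\sqrt\phi\|\big)\to0\quad\text{in }L^2. \tag{17}$$

*In particular, Assumption 4.3 and the uniform integrability in Theorem 4.1 hold.*

*Proof.* The vector $W$ is independent of $(Z,Y)$. We may take $Z$ and $W$ standard Gaussian, since whitening them changes $T$ only by fixed left and right factors. Let $\Lambda=\operatorname{Cov}\{\mathbb E(Z\mid\text{slice})\}$. Then $0\prec\Lambda\prec I$, the upper bound holding because $Z$ has a density.

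Let $\mathbf Z$ and $\mathbf W$ be the data matrices. Let $\Pi_1$ project $\mathbb R^r$ onto the centered vectors that are constant on slices, and let $\Pi_2$ project onto the vectors summing to zero in each slice. Put $S_j=r^{-1}[\mathbf Z,\mathbf W]^\top\Pi_j[\mathbf Z,\mathbf W]$. SIR returns the leading $d$-dimensional eigenspace of $(S_1+S_2)^{-1}S_1$.

Set $\Lambda_j=\mathbf Z^\top\Pi_j\mathbf Z/r$ and $G_j=\mathbf W^\top\Pi_j\mathbf Z(r\Lambda_j)^{-1/2}$. Then

$$S_j=\begin{pmatrix}\Lambda_j&\Lambda_j^{1/2}G_j^\top/\sqrt r\\ G_j\Lambda_j^{1/2}/\sqrt r&(G_jG_j^\top+K_j)/r\end{pmatrix}.$$

Condition on $\mathbf Z$ and the responses, with both $\Lambda_j$ invertible. The matrices $G_1,G_2,K_1,K_2$ are then independent. The $G_j$ are standard Gaussian, and $K_j$ is Wishart with $\operatorname{rank}\Pi_j-d$ degrees of freedom. Rotate $(G_1,G_2)$ to the independent standard pair

$$G=G_1(I-\Lambda)^{1/2}-G_2\Lambda^{1/2},\qquad G'=G_1\Lambda^{1/2}+G_2(I-\Lambda)^{1/2}.$$

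Collect everything except $G$ in

$$\xi=(\Lambda_1-\Lambda,\ \Lambda_2-I+\Lambda,\ K_1/r,\ K_2/r-I,\ G'/\sqrt r).$$

With $\ell=r^{1/7}$, Bernstein's inequality gives $\|\xi\|\le\ell/\sqrt r$ except with probability $O(e^{-c\ell^2})$. On this event the $\Lambda_j$ are invertible for large $r$, and $G$ is standard Gaussian given $\xi$.

The population eigenvalues in $\Lambda$ are separated from the remaining zeros. Hence $T=\Theta(G/\sqrt r,\xi)$ for a fixed function $\Theta$ that is smooth near the origin and vanishes there. Linearizing the lower block of the eigenvector equation gives, to first order,

$$T=(S_1)_{21}\Lambda^{-1}-(S_1+S_2)_{21}=r^{-1/2}GQ,\qquad Q=(\Lambda^{-1}-I)^{1/2}.$$

Take $P=I$ and fix $\xi$ with $\|\xi\|\le\ell/\sqrt r$. On $\|G\|\le3\ell$, the map $G\mapsto\zeta$ differs from the identity by $O(\ell^2/\sqrt r)$. The first and second derivatives of the difference are $O(\ell/\sqrt r)$ and $O(1/\sqrt r)$. The map is therefore a diffeomorphism onto a set containing the ball of radius $2\ell$, and its inverse $z+\Delta(z)$ obeys the same bounds.

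On that ball, the image of the Gaussian measure has density

$$\phi(z)\exp\{-\langle z,\Delta\rangle-\|\Delta\|^2/2\}\det(I+\nabla\Delta).$$

The factor multiplying $\phi$ is $1+O(\ell^3/\sqrt r)=1+o(1)$ in $C^1$ norm. Integrating over these $\xi$ shows that the law of $\zeta$ dominates a density $\phi(1+\epsilon_r)$ on the ball, with $\epsilon_r\to0$ in $C^1$.

Let $f_r$ be $\chi(\|z\|/\ell)\sqrt{\phi(1+\epsilon_r)}$, normalized in $L^2$. Before normalization its square has mass at least

$$\mathbb P(\|\xi\|\le\ell/\sqrt r,\ \|G\|\le\ell/2)=1-O(e^{-c\ell^2}).$$

This gives the total variation bound, and (17) follows from the formula for $f_r$. For uniform integrability, note that $r\min(\|T\|^2,1)=O(\min(\|\zeta\|^2,r))$. ∎

*Proof of Theorem 4.3.*

**Step 1: A local family.** For $\theta=(H,C)$ put

$$M_\theta=F\begin{pmatrix}I&0\\ N^{-1/2}PHQ&I\end{pmatrix}\begin{pmatrix}I&-\frac{\sqrt N}{m}Q^{-1}C^\top P^{-1}\\0&I\end{pmatrix}F^{-1}.$$

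For fixed $\theta$ we have $\|M_\theta-I\|=O(\sqrt N/m)$. By equivariance, under model $M_\theta$ the observed matrix $\sqrt{n_k}P^{-1}T(L_k)Q^{-1}$ is distributed as

$$a_kH+\zeta_k(I-b_kC^\top\zeta_k)^{-1},\qquad a_k=\sqrt{\rho_k/m},\quad b_k=1/\sqrt{m\rho_k},$$

where $\zeta_k$ has its law under $M=I$. The weights satisfy

$$\sum_ka_k^2=\sum_ka_kb_k=1,\qquad \sum_kb_k^2=1/\eta. \tag{18}$$

Replace the law of each $\zeta_k$ by $f_{n_k}^2$. Since $\log m=O(n^{1/4})$, Lemma A.3 shows that this changes the joint law by $o(1)$ in total variation, uniformly in $\theta$. Risks for bounded losses change by $o(1)$.

**Step 2: Differentiability in quadratic mean.** The maps $z\mapsto z+tH$ and $z\mapsto z(I-tC^\top z)^{-1}$ are smooth flows on the Grassmann manifold, with velocity fields $v_1$ and $v_2$. They act on square roots of densities as strongly continuous unitary groups $U_1(t)$ and $U_2(t)$ on $L^2$. On compactly supported $C^1$ functions, the generators are

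$$\mathcal A_jf=-\langle v_j,\nabla f\rangle-\tfrac12(\operatorname{div}v_j)f.$$

By (7) and (17), in $L^2$,

$$2\mathcal A_1f_r\to\langle H,s_1\rangle\sqrt\phi,\qquad 2\mathcal A_2f_r\to\langle C,s_2\rangle\sqrt\phi. \tag{19}$$

Also $U_j(t)f-f-t\mathcal A_jf=\int_0^t(U_j(u)-I)\mathcal A_jf\,du$. For $f=f_r$ this is $o(t)$ uniformly in large $r$, because the functions $\mathcal A_jf_r$ form a relatively compact set. Writing $f=f_{n_k}$, the square root of the $k$th density is therefore

$$U_1(a_k)U_2(b_k)f=(1+h_k/2)f+o(m^{-1/2}),\qquad h_k=\frac{2(a_k\mathcal A_1f+b_k\mathcal A_2f)}{f},$$

in $L^2$, uniformly in $k$. The numerator of $h_k$ vanishes wherever $f$ does, since $f\ge0$ is $C^1$, and we set $h_k=0$ there.

The $h_k$ are linear in $\theta$. They are centered because the $\mathcal A_j$ are skew-adjoint. By (17) and (19), the variables $mh_k^2$ are uniformly integrable, so Lindeberg's condition holds. By (8) and (18),

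$$\sum_k\mathbb Eh_k^2\to\sigma_\theta^2:=\|H\|^2+2\langle H,C\rangle+(c_*/\eta)\|C\|^2 .$$

Le Cam's lemma for independent arrays (see Rieder, 1994, Section 2.3) states that, under these conditions, the log likelihood ratio is $\sum_kh_k-\sigma_\theta^2/2+o_p(1)$, with $\sum_kh_k\xrightarrow d\mathcal N(0,\sigma_\theta^2)$. The family is thus locally asymptotically normal, with information $\mathcal I\otimes I$ for $\mathcal I$ as in (16).

**Step 3: The minimax bound.** Given a rule, put $\hat H=e(\widehat{\mathcal S})$. From the definition of $M_\theta$,

$$e_{M_\theta}(\widehat{\mathcal S})=(\hat H-H)\{I+C^\top(\hat H-H)/m\}^{-1}.$$

For fixed $\theta$ and $K_0$, the losses $\min(K_0,\|e_{M_\theta}\|^2)$ and $\min(K_0,\|\hat H-H\|^2)$ therefore differ uniformly by $o(1)$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives

$$\sup_{\mathcal F\ \rm finite}\ \liminf_N\ \max_{\theta\in\mathcal F}\ \mathbb E_\theta\min(K_0,\|\hat H-H\|^2)\ \ge\ \mathbb E\min\{K_0,(\mathcal I^{-1})_{11}\|G\|^2\}.$$

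Every finite set of models $M_\theta$ lies in the neighborhood in (6) once $K$ is large. Letting $K_0\to\infty$ and using (16) proves (6). The value for $\widehat{\mathcal S}_R$ follows from Theorem 4.2(ii), because $\sqrt N/m\to0$. ∎

### A.4 Proof of Theorem 4.4

We use the following facts (Tyler, 1987; Dümbgen et al., 2015). If $\nu$ gives zero mass to every hyperplane, the population version of (5) has a unique solution $V$. The sample solution exists with probability tending to one, and $\hat V-V=O_p(m^{-1/2})$.

**Step 1: Case (a).** Let $\nu$ be the law of the span of a $\mathcal N(0,V)$ vector. Every $M$ with $MVM^\top=V$ preserves $\nu$, and these matrices act transitively on lines. Model $M$ has message law $M\nu=\nu$ and target $M\mathcal S$.

**Step 2: Axial symmetry.** Let $\Gamma=\{M:Mb=b,\ M^\top\Sigma M=\Sigma\}$, a group isomorphic to $O(p-1)$. Ellipticity and equivariance show that $\Gamma$ preserves $\nu$. Uniqueness of $V$ then gives $MVM^\top=V$ for all $M\in\Gamma$.

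Thus $V^{-1/2}\Gamma V^{1/2}$ is a compact group of orthogonal matrices fixing $u=V^{-1/2}b/\|V^{-1/2}b\|$. It has the dimension of $O(p-1)$, so it contains all rotations about $u$.

Let $w$ be a unit vector spanning $V^{-1/2}L_1$, and put $g(x)=\mathbb E\cosh(x^\top w)$. Because $p\ge3$, the restriction of $g$ to the sphere depends only on $u^\top x$. The Funk–Hecke eigenvalues of $\cosh$ are positive in every even degree. So $g$ is constant on the sphere only if $\operatorname{span}(w)$ is uniformly distributed, which is case (a).

**Step 3: Case (b).** Define $J$ from $g$ as in Section 3.2, and write $x_\perp=x-(u^\top x)u$. On the sphere,

$$J(x)=\beta(u^\top x)\,(x_\perp u^\top-ux_\perp^\top)$$

for a function $\beta$ that is continuous on $(-1,1)$ and not identically zero. Hence

$$\int JJ^\top d\sigma=\lambda\Big(uu^\top+\frac{I-uu^\top}{p-1}\Big),\qquad \lambda=\int\beta^2\|x_\perp\|^2d\sigma>0 .$$

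The leading eigenvalue is simple, with eigenvector $u$.

The function $\nabla\hat g$ is uniformly Lipschitz in $\hat V$ near $V$. At $\hat V=V$ it is an average of bounded independent elements of $L^2(\sigma)$ with mean $\nabla g$. So $\int\hat J\hat J^\top d\sigma-\int JJ^\top d\sigma=O_p(m^{-1/2})$. Eigenvector perturbation gives (b), since $N=mn$ with $n$ fixed.

**Step 4: Least squares.** By equivariance and scaling, take $\Sigma=I$, unit noise variance and slope $te_1$ with $t\ne0$. The estimated slope has the multivariate $t$ law of $te_1+\gamma/S$. Here $\gamma\sim\mathcal N(0,I_p)$, and $S$ is an independent chi variable with $n-p$ degrees of freedom, multiplied by an independent fair sign. Thus $\nu$ is the law of $\operatorname{span}(\gamma+tSe_1)$. For $n=p+1$, $S$ is Gaussian and $\nu$ is angular Gaussian.

Conversely, suppose that $\nu$ is angular Gaussian. By Step 2 its matrix is proportional to $\operatorname{diag}(a^2,I)$ for some $a>0$. Writing $\gamma=(\gamma_1,\gamma')$, the variables $|\gamma_1+tS|/\|\gamma'\|$ and $|a\gamma_1|/\|\gamma'\|$ have the same law.

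The characteristic function of $\log\|\gamma'\|$ has no zeros, because the gamma function has none. So $|\gamma_1+tS|$ and $|a\gamma_1|$ have the same law. By symmetry $\gamma_1+tS$ is Gaussian, and dividing characteristic functions shows that $S$ is Gaussian. This forces $n-p=1$. ∎

### A.5 Proof of Theorem 4.5

We use a special case of Theorem 2(a) of Bhattacharya and Ghosh (1978). Consider a smooth function of the sample means of distinct nonconstant monomials in a random vector. Assume that the vector has all moments and a density positive on an open set, and that the limiting variance is positive. Then the formal Edgeworth expansion of the normalized statistic through order $n^{-2}$ is valid in total variation, with error $o(n^{-2})$.

**Step 1: The models.** Let $Z$, $W$ and $\varepsilon$ be independent, and let $Y=Z+\varepsilon$. Take $Z$ standard normal and $\varepsilon$ a centered standard exponential variable, so that $\mathbb E\varepsilon^3=2$.

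In the first model, $W$ is distributed as $\varepsilon$ and $X=(Z,W)^\top$. In the second, $W$ is standard normal and $X=M^{-\top}(Z,W)^\top$, where

$$M=\begin{pmatrix}1&0\\-a/n&1\end{pmatrix}\begin{pmatrix}1&-a\\0&1\end{pmatrix},\qquad a=\frac23 .$$

The two target lines have slopes $0$ and $-a/n$. Let $T$ be the ratio of the least-squares coefficients of $W$ and $Z$. The reported line has slope $T$ in the first model and $-a/n+T/(1-aT)$ in the second.

**Step 2: Matching cumulants.** With bars denoting sample means, up to cubic terms,

$$T=\overline{W\varepsilon}-\bar W\bar\varepsilon-(\overline{W^2}-1)\overline{W\varepsilon}-\overline{WZ}\;\overline{Z\varepsilon}-\overline{Z\varepsilon}\;\overline{W\varepsilon}.$$

In each quadratic term the two factors are uncorrelated, and at least one is uncorrelated with $W\varepsilon$. These terms therefore contribute to neither the mean nor the third cumulant at order $n^{-1/2}$. To that order, $\sqrt n\,T$ has approximate mean $0$, variance $1$ and third cumulant $\mathbb EW^3\,\mathbb E\varepsilon^3/\sqrt n$. The last quantity is $4/\sqrt n$ in the first model and $0$ in the second.

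In the second model, the extra term $aT^2$ adds $a/\sqrt n$ to the mean and $6a/\sqrt n=4/\sqrt n$ to the third cumulant. The shift $-a/n$ cancels the added mean.

Consequently, in both models the law of $\sqrt n$ times the reported slope is within $o(n^{-2})$ in total variation of a measure on $|z|\le\log n$ with density

$$\phi(z)\Big\{1+\frac{2}{3\sqrt n}(z^3-3z)+O\big(n^{-1}(1+|z|)^K\big)\Big\},$$

for some fixed $K$. For large $n$ this density is at least $\phi/2$.

**Step 3: Two-point bound.** The squared Hellinger distance between the two message laws is therefore $O(n^{-2})$. For $m$ machines it is $O(m/n^2)=O(m^3/N^2)=o(1)$, so the two joint laws are $o(1)$ apart in total variation.

The angle between the targets is $\arctan\{2/(3n)\}>1/(2n)$. No line lies within $1/(4n)=m/(4N)$ of both. Every rule thus errs by at least this amount, with probability at least $1/2-o(1)$, in one of the two models. ∎
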